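# SHARP BOUNDS ON THE NUMBER OF BOUNDARIES IN MAP ESTIMATES OF ONE DIMENSIONAL MARKOV RANDOM FIELDS.

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We ask by how much the maximum a posteriori (MAP) estimate of a one dimensional Markov random field can overcount the boundaries of the field. The prior is a symmetric ferromagnetic chain, the noise is white, and the estimate uses the true model. For binary fields we find the largest possible expected density of estimated boundaries at every temperature. It is less than 1.3612 times the true density, and it is attained by essentially one noise model, a binary symmetric channel. We then show that, for every individual set of observations, the MAP count is at most 9/4 times the posterior expected count plus a constant, and we find the exact factor at every temperature. With three labels, no such bound holds uniformly in the temperature. With $q$ labels, the worst ratio of the expected densities is of exact order $\ln q/\ln\ln q$.

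## 1. Introduction.

In [M1], Marroquin gave a dynamic programming algorithm for the MAP estimation of a binary Markov random field (MRF) on a line. Its cost grows with the number $n^*$ of boundaries in the estimate. To argue that $n^*$ is usually small, he computed the mean of a different quantity: the number $n$ of boundaries of the true field ([M1], section 2.4).

This step raises a question. The MAP estimate is not a typical sample of the posterior distribution, so the prior law of $n$ says nothing directly about $n^*$. How much larger than $n$ can $n^*$ be?

The MAP estimate, or Viterbi path, is commonly regarded as reluctant to change state [B1], and there are algorithms that compute the posterior law of $n$ for given data [B1,T1]. For the binary symmetric channel, it is known when the estimate copies the observations [A1,A2], and Allahverdyan and Galstyan [A1] computed its density of boundaries in the first few noise regimes. Kuljus and Lember gave data independent lower bounds for the posterior probability that the estimate is right at a given site [K1]; these vanish as transitions become rare. Collin, Giacomin and Hu [C1] showed that a strongly coupled Ising chain in an independent, centered random field agrees with an explicit optimal configuration at most sites.

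We know of no published comparison of $n^*$ with $n$ that is uniform in both the noise and the temperature. For binary fields we give two sharp ones: on average (section 2), and for each set of observations (section 3). Section 4 treats larger sets of labels.

### 1.1. Formulation of the Problem.

Let $f=(f_1,\dots,f_N)$, with $f_i\in\{-1,1\}$. A bond $(i,i+1)$ is a *boundary* of $f$ if $f_i\ne f_{i+1}$. We write $n=n(f)$ for the number of boundaries, and call the maximal intervals on which $f$ is constant its *blocks*. The prior is the Ising model of [M1] at temperature $\alpha\in(0,\infty)$:

$$P(f)\propto x^{n(f)},\qquad x=e^{-2/\alpha}. \tag{1}$$

Equivalently, $f$ is a stationary Markov chain that changes sign with probability

$$p=\frac{x}{1+x}=\frac12\Big(1-\tanh\frac1\alpha\Big),$$

so that $E[n]=p(N-1)$.

Given $f$, the observations $g_i$ are independent, and $g_i$ has density $W_{f_i}$. Here $W_+$ and $W_-$ are arbitrary probability densities on a common measure space. We call this pair a *noise model*. The posterior distribution is

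$$P(f\mid g)\propto x^{n(f)}\prod_{i=1}^N W_{f_i}(g_i), \tag{2}$$

and a MAP estimate is a maximizer $f^*$ of (2). We let $n^*$ be the largest number of boundaries of a MAP estimate, so our upper bounds hold however ties are broken [1].

## 2. The Worst Noise Model.

This section determines how large the mean of $n^*$ can be. Put

$$\rho=\frac12\Big(1-\tanh\frac1\alpha\,\tanh^2\frac2\alpha\Big),\qquad \epsilon_0=\frac1{1+e^{4/\alpha}}. \tag{3}$$

**Theorem 1.** *For every $\alpha$, every $N$ and every noise model,*

$$E[n^*]\le \rho N+3 .$$

*For the binary symmetric channel with error rate $\epsilon_0$, we have $E[n^*]\ge\rho(N-1)$. If outputs with the same likelihood ratio are identified, this is the only noise model with $\limsup_N E[n^*]/N=\rho$. Moreover, $p<\rho<1.3612\,p$, and $\max_\alpha\rho/p=1.3611\ldots$*

The value $\rho$ for this particular channel follows from the formulas of [A1]. The content of the theorem is that no other noise reaches it.

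The proof has three steps:

(i) We bound $n^*$ by the number of alarms of a scanning procedure.

(ii) We associate with the noise model a channel with two outputs.

(iii) We show that, up to a constant, the expected number of alarms is at most the expected number of sign changes in the output of this channel.

Throughout the section we write

$$K=x^{-2},\qquad \Delta=K-\frac1K,\qquad t=1-2p=\tanh\frac1\alpha,\qquad \theta=\frac{K-1}{K+1}=\tanh\frac2\alpha .$$

For $s=\pm1$, let $L_s=W_{-s}/W_s\in[0,\infty]$, and let $E_s$ denote expectation under $W_s$. Note that $L_{-s}=1/L_s$ and $E_s[L_s]\le1$.

### 2.1. A Scanning Procedure.

Start with $s_0=1$ and $u_0=1$. For $i=1,\dots,N$, compute $w=u_{i-1}L_{s_{i-1}}(g_i)$ and proceed as follows:

- If $w\ge K$, raise an *alarm*: set $A_i=1$, $s_i=-s_{i-1}$, $u_i=1$.
- Otherwise, set $A_i=0$, $s_i=s_{i-1}$, $u_i=\max(1,w)$.

Thus $1\le u_i<K$ always. This is Page's cumulative sum test [P1], run in alternating directions. It is essentially the rule by which algorithm A1 of [M1] detects boundaries; see also [C1].

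**Lemma 1.** $n^*\le 2+\sum_i A_i$.

**Proof:**

Let $[j,k]$ be a block of $f^*$ other than the first and the last, and let $\sigma$ be its sign. Flipping it removes two boundaries, so optimality gives

$$\prod_{i=j}^k L_{-\sigma}(g_i)\ge K .$$

If $s_i=-\sigma$ for all $i\in[j-1,k]$, then $u_k$ is at least this product, which is impossible. So $s_i=\sigma$ for some $i\in[j-1,k]$.

When $n^*\ge2$ there are $n^*-1$ such blocks, and their signs alternate. Hence $s_i$ changes sign at least $n^*-2$ times. ■

### 2.2. The Associated Binary Channel.

Let $[w]=\min(K,\max(1/K,w))$, and define

$$h(w)=\frac{[w]-1/K}{\Delta},\qquad \bar h(w)=1-h(1/w)=\frac{K-1/[w]}{\Delta}.$$

Both functions take values in $[0,1]$, and both equal 1 for $w\ge K$. Put

$$\epsilon_s=E_s[h(L_s)],\qquad \vartheta=1-\epsilon_+-\epsilon_-,\qquad b=\epsilon_--\epsilon_+ .$$

The associated channel changes the input $s$ into $-s$ with probability $\epsilon_s$.

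**Lemma 2.** $\vartheta\ge\theta$, *with equality only if $1/K\le L_+\le K$ almost surely under both $W_+$ and $W_-$.*

**Proof:**

The sum $\epsilon_++\epsilon_-$ is the integral of $W_+h(L_+)+W_-h(L_-)$. Where $1/K\le L_+\le K$, this integrand equals

$$\frac{(W_++W_-)(1-1/K)}{\Delta}=\frac{W_++W_-}{K+1}.$$

Elsewhere it equals $\min(W_+,W_-)$, which is strictly less than $(W_++W_-)/(K+1)$. Therefore $\epsilon_++\epsilon_-\le 2/(K+1)=1-\theta$, with equality only in the stated case. ■

Given $f_i=\sigma$, the mean outputs of the associated channel at sites $i$ and $i+1$ are

$$\mu(\sigma)=\vartheta\sigma+b,\qquad \bar\mu(\sigma)=(1-p)\mu(\sigma)+p\mu(-\sigma)=t\vartheta\sigma+b .$$

Since $s\mu(s)=1-2\epsilon_s$, we have

$$E_s[h(L_s)]=\frac{1-s\mu(s)}2,\qquad E_{-s}[\bar h(L_s)]=1-\epsilon_{-s}=\frac{1-s\mu(-s)}2. \tag{4}$$

We will also need

$$G_s=1+s\bar\mu(s)=2(1-p)(1-\epsilon_s)+2p\,\epsilon_{-s},$$

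$$H_s=1+s\bar\mu(-s)=2p(1-\epsilon_s)+2(1-p)\epsilon_{-s}.$$

By lemma 2, $\epsilon_{-s}<1-\epsilon_s$. As $p<\frac12$, it follows that $2p(1-\epsilon_s)\le H_s\le G_s\le2(1-\epsilon_s)$, and so

$$0<pG_s\le H_s\le G_s. \tag{5}$$

### 2.3. A Potential Function.

We bound the number of alarms by a supermartingale argument, in the manner of sharp upcrossing inequalities [D1]. Let $P(\sigma'\mid\sigma)$ be the transition probabilities of $f$, and define

$$\chi(s,u,\sigma)=\frac{P(s\mid\sigma)\,G_s\,(u-1)+P(-s\mid\sigma)\,H_s\,(1-1/u)}{\Delta}.$$

Extend the stationary chain to a site 0, and put

$$\Psi_i=-\tfrac12 s_i\,\bar\mu(f_i)+\chi(s_i,u_i,f_i).$$

Let $\mathcal F_i$ denote the history of the field and the observations up to site $i$.

**Lemma 3.** *For $i\ge1$,*

$$E[A_i+\Psi_i\mid\mathcal F_{i-1}]\le\Psi_{i-1}+\tfrac12-\tfrac12E[\mu(f_i)\bar\mu(f_i)\mid f_{i-1}].$$

**Proof:**

Write $s=s_{i-1}$, $u=u_{i-1}$, $L=L_s(g_i)$ and $w=uL$. By the rules of the procedure,

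$$Z:=A_i+\Psi_i+\tfrac12s\bar\mu(f_i)=\begin{cases}0,&w\le1\\ \chi(s,w,f_i),&1<w<K\\ 1+s\bar\mu(f_i),&w\ge K.\end{cases}$$

We condition on $\mathcal F_{i-1}$ and on $f_i$.

*Case 1:* $f_i=s$.

For $1<w<K$ we have $1-1/w\le w-1$, so (5) gives $\chi(s,w,s)\le G_s(w-1)/\Delta$. Hence $Z\le G_sh(w)$ for all $w$. More precisely,

$$G_sh(w)-Z\ge \frac{G_s}{\Delta}\Big(\min(w,1)-\frac1K\Big)\qquad\text{for } 1/K\le w<K. \tag{6}$$

Now $h(uL)\le h(L)+(u-1)L/\Delta$, and $E_s[L]\le1$. By (4), the conditional mean of $Z$ is at most

$$G_s\,\frac{1-s\mu(s)}2+c(s),\qquad\text{where } c(s)=\frac{G_s(u-1)}\Delta .$$

*Case 2:* $f_i=-s$.

For $1<w<K$, the inequality $pG_s\le H_s$ gives

$$\chi(s,w,-s)\le\frac{H_s(w-1/w)}\Delta\le H_s\bar h(w).$$

Hence $Z\le H_s\bar h(w)$ for all $w$. Now $\bar h(uL)\le\bar h(L)+(1-1/u)/(L\Delta)$, and $E_{-s}[1/L]\le1$. By (4), the conditional mean of $Z$ is at most

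$$H_s\,\frac{1-s\mu(-s)}2+c(-s),\qquad\text{where } c(-s)=\frac{H_s(1-1/u)}\Delta .$$

In both cases, given $f_i=\sigma$, the conditional mean of $A_i+\Psi_i$ is at most

$$\tfrac12(1+s\bar\mu(\sigma))(1-s\mu(\sigma))-\tfrac12s\bar\mu(\sigma)+c(\sigma)=\tfrac12-\tfrac12\mu(\sigma)\bar\mu(\sigma)+\big[c(\sigma)-\tfrac12s\mu(\sigma)\big].$$

The average of the last bracket with weights $P(\sigma\mid f_{i-1})$ is exactly $\Psi_{i-1}$. ■

### 2.4. Proof of Theorem 1.

*The bound.* Each $f_i$ is uniformly distributed, so $E[\mu(f_i)\bar\mu(f_i)]=t\vartheta^2+b^2$. Also $\Psi_0\le\frac12$ and $\Psi_N\ge-\frac12$. Summing lemma 3 over $i$ and using lemma 1, we get

$$E[n^*]\le\tfrac12(1-t\vartheta^2-b^2)N+3. \tag{7}$$

By lemma 2, this is at most $\frac12(1-t\theta^2)N+3=\rho N+3$.

*Attainment.* Take a binary symmetric channel with error rate $\epsilon\le\epsilon_0$. Changing one site of a configuration so that it agrees with $g$ multiplies its posterior probability by at least $x^2(1-\epsilon)/\epsilon\ge1$. So $g$ is a MAP estimate. Its expected number of boundaries is $\frac12(1-t(1-2\epsilon)^2)(N-1)$, and $1-2\epsilon_0=\theta$.

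*Uniqueness.* Suppose that $\limsup E[n^*]/N=\rho$. By (7) and lemma 2, $1/K\le L_s\le K$ almost surely, so $W_+$ and $W_-$ have the same null sets.

Assume that $1/K<L_s<K$ with positive probability. Then there is a $\delta\in(0,K-1)$ such that, for both values of $s$, the event

$$(1+\delta)/K<L_s<K/(1+\delta)$$

has positive probability. So does the event $L_s\le1$, because $E_s[L_s]\le1$. The inequalities $(1+\delta)/K\le uL_s<K$ hold on the first event if $1\le u\le1+\delta$, and on the second if $1+\delta<u<K$.

Case 1 of lemma 3 always has conditional probability at least $p$. By (6), the right side of that lemma can therefore be lowered by a positive constant, independent of $i$ and of the history. This gives $\limsup E[n^*]/N<\rho$, a contradiction.

Thus $L_s\in\{K,1/K\}$ almost surely. Since $E_s[L_s]=1$, the value $K$ has probability $1/(K+1)=\epsilon_0$ under $W_s$, as claimed.

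*The ratio.* From $\theta=2t/(1+t^2)$ we find

$$\frac\rho p=1+\frac{t(1-t)(1+t)^2}{(1+t^2)^2}.$$

On $(0,1)$, the derivative has the sign of $t^3-7t^2+t+1$. This cubic has a single root there, $t=0.4755\ldots$, at which $\rho/p=1.3611\ldots$ ■

## 3. The Worst Observations.

Theorem 1 concerns averages over the observations. Here we fix the observations, and ask what the value of $n^*$ guarantees about the true field.

Let $a$ be the positive root of $a^2+(1-x^2)a=1$, so that $\frac{\sqrt5-1}2<a<1$, and put

$$\kappa=1-\frac{2a}{(1+a)(1+a^2)}. \tag{8}$$

**Theorem 2.** *For every $\alpha$, every $N$, every noise model, and every $g$ for which the posterior (2) is defined,*

$$E[n\mid g]\ge\nu:=\kappa\,n^*-\tfrac14,\qquad\text{and}\qquad\kappa>\tfrac49 .$$

*If $\nu>0$, then for all $\tau\ge0$,*

$$\Pr(n\le\nu-\tau\mid g)\le e^{-\tau^2/(4\nu)}. \tag{9}$$

*The factor $\kappa$ is optimal at every temperature: for each $m\ge1$ there are a noise model and observations with $n^*=m$ and $E[n\mid g]\le\kappa m$.*

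The factor $\kappa$ tends to $1/\sqrt5$ as $\alpha\downarrow0$, and to $\frac12$ as $\alpha\uparrow\infty$. Its minimum, $0.4460\ldots$, is taken at an intermediate temperature.

The proof rests on two lemmas. The first will let us forbid all boundaries except those of $f^*$. Its proof uses the exchange of two independent samples on their disagreement clusters, a device found in [B2].

**Lemma 4.** *Replace $x^{n(f)}$ in (2) by $\prod_e x_e^{X_e}$, where $X_e$ indicates that the bond $e$ is a boundary, and the $x_e>0$ are arbitrary. Under the resulting distribution,*

$$0\le \mathrm{Cov}(X_e,n)\le2E[X_e]\qquad\text{for every bond } e.$$

**Proof:**

Let $f,f'$ be independent samples, and put $D_e=X_e(f)-X_e(f')$. Then

$$2\,\mathrm{Cov}(X_e,n)=E\Big[D_e\sum_{e'}D_{e'}\Big].$$

Let $I_1,\dots,I_r$ be the maximal intervals on which $f$ and $f'$ disagree. Since there are only two labels, $D_e=\pm1$ if $e$ has exactly one end in some $I_j$, and $D_e=0$ otherwise. In the first case we say that $e$ *borders* $I_j$. A bond borders at most one interval, and an interval is bordered by at most two bonds.

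Exchange $f$ and $f'$ on $I_j$. This preserves the intervals, the unordered pair of labels at each site, and the sum $X_e(f)+X_e(f')$ at each bond. Hence it preserves the probability of the pair. It changes the sign of $D_e$ on the bonds that border $I_j$, and leaves the other $D_e$ unchanged.

Now average over the $2^r$ equally likely pairs obtained by such exchanges. The products $D_eD_{e'}$ for bonds that border different intervals average to zero. So, if $D_e\ne0$, the average of $D_e\sum_{e'}D_{e'}$ is 1 plus at most one term equal to $\pm1$, and lies in $[0,2]$. Therefore

$$0\le \mathrm{Cov}(X_e,n)\le\Pr(D_e\ne0)\le2E[X_e].\quad■$$

The second lemma will show that the worst case occurs when every block of $f^*$ is only just worth keeping.

**Lemma 5.** *Let $y\in(0,1)$ and $z_0,\dots,z_m\in[0,1]$. Give $\eta\in\{0,1\}^{m+1}$ a probability proportional to*

$$\prod_{j=0}^m z_j^{\eta_j}\prod_{j=0}^{m-1}y^{\eta_j\eta_{j+1}}, \tag{10}$$

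*and let $d$ be the number of $j$ with $\eta_j\ne\eta_{j+1}$. Then $E[d]$ is nondecreasing in each $z_j\in[0,1]$. For $j\in\{0,m\}$, raising $z_j$ increases $E[d]$ by no more than it increases $\Pr(\eta_j=1)$.*

**Proof:**

By continuity we may assume that all $z_j>0$. Let $r_j$ be the odds of $\eta_j=1$ in the model (10) truncated to the sites $0,\dots,j$. Then

$$r_0=z_0\le1,\qquad r_{j+1}=z_{j+1}\frac{1+yr_j}{1+r_j}\le1 .$$

In the full model, the probabilities of $\eta_j=1$ given $\eta_{j+1}=0$ and given $\eta_{j+1}=1$ are

$$\pi_0=\frac{r_j}{1+r_j},\qquad\pi_1=\frac{yr_j}{1+yr_j},$$

so $\pi_1\le\pi_0\le\frac12$.

Let $d_j$ count the changes among $\eta_0,\dots,\eta_j$, and let $\delta_j=E[d_j\mid\eta_j=1]-E[d_j\mid\eta_j=0]$. Then $\delta_0=0$, and the Markov property gives

$$\delta_{j+1}=1-\pi_1-\pi_0-(\pi_0-\pi_1)\delta_j .$$

If $0\le\delta_j\le1$, this lies between $1-2\pi_0\ge0$ and 1. So all $\delta_j$ lie in $[0,1]$.

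The same argument applies to the changes to the right of $j$. Hence $E[d\mid\eta_j=1]-E[d\mid\eta_j=0]$ is nonnegative, and it is at most 1 when $j\in\{0,m\}$. These two conditional means do not depend on $z_j$, while $\Pr(\eta_j=1)$ increases with $z_j$. ■

We can now prove theorem 2.

*Reduction.* Let $f^*$ be a MAP estimate with $m=n^*$ boundaries. We may assume that $m\ge1$. In the setting of lemma 4,

$$x_e\frac{\partial}{\partial x_e}E[n]=\mathrm{Cov}(X_e,n)\ge0 .$$

Start from $x_e=x$ on all bonds, and let $x_e\downarrow0$ on each bond that is not a boundary of $f^*$. The normalizing constant stays bounded below by the weight of $f^*$, so we may pass to the limit. We find that $E[n\mid g]$ is at least the posterior mean of $n$ given that $f$ is constant on each of the $m+1$ blocks of $f^*$.

Describe such an $f$ by setting $\eta_j=1$ if block $j$ is flipped, and $\eta_j=0$ otherwise. Then $n=m-d$. Let $z_j$ be the factor by which the posterior probability of $f^*$ changes when block $j$ alone is flipped. By optimality, $z_j\le1$.

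The bond between blocks $j$ and $j+1$ contributes the factor $x^{-\eta_j-\eta_{j+1}+2\eta_j\eta_{j+1}}$, relative to $f^*$. So $\eta$ has the distribution (10) with $y=x^2$. By lemma 5,

$$E[n\mid g]\ge m-\bar d_m, \tag{11}$$

where $\bar d_m$ is the value of $E[d]$ when all $z_j=1$.

*Evaluation.* The matrix $T=\begin{pmatrix}1&1\\1&x^2\end{pmatrix}$ has the eigenvector $v=(1,a)$, with eigenvalue $1+a$. Take $z_0=z_m=a$, and all other $z_j=1$. Then every pair $(\eta_j,\eta_{j+1})$ has the distribution

$$\frac{v(\eta)\,T(\eta,\eta')\,v(\eta')}{(1+a)(1+a^2)},$$

and so $E[d]=(1-\kappa)m$.

Raising $z_0$ from $a$ to 1 multiplies the odds of $\eta_0=1$ by $1/a$. This increases its probability by at most

$$\max_{r>0}\Big(\frac r{a+r}-\frac r{1+r}\Big)=\frac{1-\sqrt a}{1+\sqrt a}<\frac18 .$$

The same holds when we next raise $z_m$. By lemma 5,

$$(1-\kappa)m\le\bar d_m\le(1-\kappa)m+\tfrac14. \tag{12}$$

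Together with (11), this gives $E[n\mid g]\ge\nu$. The inequality $\kappa>\frac49$ follows from $a>\frac59$ and the identity

$$5(1+a)(1+a^2)-18a=5\big(a-\tfrac23\big)^2\big(a+\tfrac73\big)+\frac{9a-5}{27}.$$

*Optimality.* Take $N=m+1$. Choose observations whose likelihood ratios favor the signs $+,-,+,\dots$, by the factor $x^{-2}$ at the inner sites and $x^{-1}$ at the two ends. Additive Gaussian noise, for example, allows these values. The posterior is then exactly (10) with all $z_j=1$, and the alternating configuration is a MAP estimate. So $n^*=m$, and $E[n\mid g]=m-\bar d_m\le\kappa m$ by (12).

*The tail.* Let $M(\beta)$ be the mean of $n$ when $x$ is replaced by $xe^{-\beta}$ in (2). Summing lemma 4 over the bonds gives $M'=-\mathrm{Var}(n)\ge-2M$. Hence, for $\beta\ge0$,

$$M(\beta)\ge\nu e^{-2\beta}\ge\nu(1-2\beta),$$

and

$$\ln E[e^{-\beta n}\mid g]=-\int_0^\beta M\le-\nu(\beta-\beta^2).$$

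Markov's inequality with $\beta=\tau/(2\nu)$ gives (9). ■

## 4. Extensions.

Let now $f_i\in\{1,\dots,q\}$, with arbitrary densities $W_1,\dots,W_q$. We keep (1) and (2), with $0<x<1$; this is the Potts model. Each bond is independently a boundary with probability

$$p=\frac{(q-1)x}{1+(q-1)x},$$

and the new label is then uniform among the other $q-1$.

### 4.1. Individual Observations.

**Proposition 1.** *For $q=3$ there are no constants $c>0$ and $C$ such that $E[n\mid g]\ge cn^*-C$ for all temperatures, lengths, noise models and observations.*

**Proof:**

Fix $\delta>0$, take $N$ large, and put $x=e^{-\delta(N+1)}$. Labels 1 and 2 are observed without error. Label 3 emits each of the symbols 1 and 2 with probability $xe^\delta$, and a third symbol otherwise. Let $g=1,2,1,2,\dots$

A configuration of positive posterior probability agrees with $g$ except on a set of sites labelled 3. If this set has $k$ sites, forming $r$ runs, the configuration has $N-1-k+r$ boundaries. Its weight relative to the configuration $g$ is then $e^{\delta k}x^r$. This is less than 1 for $r\ge1$, so $n^*=N-1$.

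The configurations with $r\ge2$ have total weight at most $\sum_{r\ge2}(N+1)^{2r}x^{r-1}$, which tends to 0 as $N\to\infty$. For $r=1$ and $0\le j<N$, there are $j+1$ configurations with $j$ boundaries, each of weight $e^{-\delta(j+1)}$. Therefore

$$\lim_{N\to\infty}\frac{E[n\mid g]}{n^*}=\Big(1+\sum_{j\ge0}(j+1)e^{-\delta(j+1)}\Big)^{-1},$$

which tends to 0 as $\delta\downarrow0$. ■

### 4.2. Expected Values.

On average, a bound that is uniform in the temperature and the noise does survive. Define

$$R_q=\sup\ \limsup_{N\to\infty}\frac{E[n^*]}{E[n]},$$

where the supremum is over all temperatures and all noise models. Theorem 1 says that $R_2=1.3611\ldots$

**Theorem 3.** *$R_q$ is finite for every $q$. There are constants $c,C>0$ such that, for all large $q$,*

$$c\,\frac{\ln q}{\ln\ln q}\le R_q\le C\,\frac{\ln q}{\ln\ln q}.$$

For the upper bound we may assume that $(q-1)x<1$, since otherwise $p\ge\frac12$ and the ratio is at most 2. Let $\ell$ be the power of 2 with $\frac12<\ell(q-1)x\le1$. Then $1/\ell<4p$. Cut the lattice into *windows* of $\ell$ sites, continuing $f$ and $g$ beyond $N$ to fill the last one.

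Let $f$ be the true field. For a labelling $\phi$ of an interval $J$, put

$$\omega(\phi)=x^{n(\phi)}\prod_{i\in J}\frac{W_{\phi_i}(g_i)}{W_{f_i}(g_i)} .$$

Given $f$, the factors at different sites are independent, and have mean at most 1. For a window $B$, let $k(B)$ be the largest $n(\phi)$ among the labellings of subintervals of $B$ with $\omega(\phi)\ge1$. (The true label of a single site is one such labelling.)

**Lemma 6.** *For $k\ge5$,*

$$\Pr(k(B)\ge k\mid f)\le4q\sum_{r\ge k-1}\sqrt{(r+1)/r!}\;.$$

**Proof:**

Suppose that $\phi$ labels $J\subseteq B$, with $\omega(\phi)\ge1$ and $n(\phi)\ge k$. Consider the smallest dyadic subinterval of $B$ that contains $J$. Its halves have length $2^{-d}\ell$ for some $d\ge1$, and for each $d$ there are at most $2^{d-1}$ such subintervals. Its midpoint cuts $\phi$ into two nonempty pieces $\phi',\phi''$, with $i$ and $j$ boundaries, where

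$$i+j\ge k-1,\qquad \omega(\phi')\,\omega(\phi'')\ge1 .$$

Now fix a dyadic subinterval. Let $Y''_j$ be the maximum of $\omega$ over the labellings with $j$ boundaries of initial segments of its right half (zero if there are none). Define $Y_i'$ in the same way for final segments of the left half.

For each labelling of the whole right half with $j$ boundaries, multiply $x^j$ by the likelihood ratios of its first $l$ sites. The sum of these products is a nonnegative supermartingale in $l$. Its initial value is

$$q\binom{2^{-d}\ell-1}{j}\big((q-1)x\big)^j\le\lambda_j:=\frac{q\,2^{-dj}}{j!}.$$

Its maximum is at least $Y_j''$, because a labelling of an initial segment can be continued by its last label. The maximal inequality [2] gives $\Pr(Y_j''\ge y\mid f)\le\lambda_j/y$, and likewise for $Y'_i$.

If $Y_i'Y_j''\ge1$, then $Y_i'\ge\sqrt{\lambda_i/\lambda_j}$ or $Y_j''\ge\sqrt{\lambda_j/\lambda_i}$. This has probability at most $2\sqrt{\lambda_i\lambda_j}$. By the Cauchy–Schwarz inequality,

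$$\sum_{i+j=r}2\sqrt{\lambda_i\lambda_j}\le2q\,2^{-(d-1)r/2}\sqrt{(r+1)/r!}\;.$$

Multiply by $2^{d-1}$ and sum over $d$. For $r\ge4$ we have $\sum_{d\ge1}2^{d}\,2^{-(d-1)r/2}\le4$, and the lemma follows. ■

We turn to the proof of theorem 3.

*Upper bound.* Let $k_0$ be the least $r\ge4$ with $r!\ge q^2(r+1)$. Then $k_0\sim2\ln q/\ln\ln q$ as $q\to\infty$. For $r\ge4$, consecutive terms of the series in lemma 6 have ratio less than $\frac12$. Hence $E[k(B)\mid f]\le k_0+C_0$, for an absolute constant $C_0$.

Suppose that $f$ is constant on a subinterval of $B$, and that $f^*$ has $k+2$ boundaries inside it, with $k\ge0$. Let $J$ be the set of sites between the first and the last of them. Replacing $f^*$ by $f$ on $J$ removes at least $k$ boundaries, and creates none. By optimality $\omega(f^*|_J)\ge1$, so $k\le k(B)$.

If $f$ has $n_B$ boundaries inside $B$, they cut $B$ into $n_B+1$ such subintervals. Counting also the bond at the right end of each, we get

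$$n^*\le\sum_B(n_B+1)\,(k(B)+3).$$

Take expectations, first given $f$. This yields

$$E[n^*]\le(k_0+C_0+3)\,\big(E[n]+4pN+1\big),$$

so that $R_q\le5(k_0+C_0+3)$.

*Lower bound.* Let $M=\lfloor q/2\rfloor$. The labels $1,\dots,M$ are *sharp*: they are observed without error. The other labels are *blind*: they emit a uniform symbol from $\{1,\dots,M\}$.

Let $m$ be the largest integer with $(2m)^{2m+3}<M$. Then $m\sim\ln q/(2\ln\ln q)$, and we take $q$ so large that $m\ge2$. Choose $x=1/((m-1)(q-1))$, so that $p=1/m$ and $Mx>1/(2m)$. It follows that

$$M^lx^{l-1}=M(Mx)^{l-1}>1\qquad\text{for }1\le l\le2m+4. \tag{13}$$

Every MAP estimate $f^*$ agrees with $g$ wherever it is sharp. It also has two further properties.

(a) If $g$ is constant on three consecutive sites, then $f^*$ is sharp on at least one of them. Otherwise, copying $g$ on these sites would multiply the posterior probability by at least $M^3x^2>1$.

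(b) Every maximal run of blind labels in $f^*$ is longer than $2m+4$. Indeed, copying $g$ on such a run of length $l$ adds at most $l-1$ boundaries and multiplies the likelihood by $M^l$, so (13) applies.

Consider a bond $(i,i+1)$ at distance at least $m+3$ from the ends, and the following event:

- $f_i=f_{i+1}$ is blind, and $g_i\ne g_{i+1}$.
- On each side, moving outward, exactly one of the next $m+2$ bonds is a boundary of $f$. It is among the first $m$ of them, and it leads to a sharp label.

The chain is reversible, and the two sides are independent given $f_i,f_{i+1}$. So the event has probability at least

$$\frac12\Big(1-\frac1m\Big)\Big(1-\frac1M\Big)\Big[\frac12\Big(1-\frac1m\Big)^{m+1}\Big]^2\ge2^{-11}.$$

On this event, $g$ is constant on $[i-m-2,\,i-m]$ and on $[i+m+1,\,i+m+3]$. By (a), a blind run of $f^*$ containing $i$ or $i+1$ would have length at most $2m+4$, contrary to (b). So $f^*$ is sharp at both sites, and has a boundary between them. Therefore $R_q\ge2^{-11}/p=2^{-11}m$. ■

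## 5. Discussion.

For binary fields, the inference made in [M1] from $n$ to $n^*$ holds up to a small factor. No white noise can raise the expected density of boundaries by more than about 36 percent. The worst case occurs at $\alpha\approx1.93$, for the noisiest symmetric channel whose output is still a MAP estimate. As $\alpha\downarrow0$, the factor $\rho/p$ tends to 1.

Theorem 2 turns $n^*$, which can be found in linear time, into a lower credible bound for the true number of boundaries. For instance, if $n^*=200$, then (9) gives $n>56$ with posterior probability at least 0.95, at any temperature. Its proof applies unchanged when the noise varies from site to site. There is no corresponding upper bound on $n$ in terms of $n^*$, since uninformative observations give $n^*=0$.

We have not determined $R_q$ exactly for any $q\ge3$, nor the leading constant in theorem 3. It would also be interesting to find the analogue of $\rho$ for the boundary length of a two dimensional field. Our binary proofs do not carry over directly: there is no scanning procedure, and a disagreement cluster may be bordered by many bonds.

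## Notes:

[1] The sharpness of the constants does not depend on this convention. In theorem 1, the MAP estimate is unique for $\epsilon<\epsilon_0$, and its expected density of boundaries tends to $\rho$ as $\epsilon\uparrow\epsilon_0$. In theorem 2, it suffices to increase the likelihood ratios of the example slightly. The examples of section 4 apply to every MAP estimate.

[2] We use Ville's inequality: if $S_0,S_1,\dots$ is a nonnegative supermartingale, then $\Pr(\max_l S_l\ge y)\le E[S_0]/y$ for all $y>0$.
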